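# How Many Hops Does Network Assisted Covariate Estimation Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Missing node covariates are often predicted from a few hops of the surrounding network. Mao, Chakrabarti and Sarkar showed that two-hop statistics can do this without knowledge of the model once the degree exceeds $n^{1/3}$, up to logarithms. We determine how far from a node one has to look, as a function of the degree $\Delta$ and the number $m$ of labeled nodes. We allow any latent variable model whose link is bounded away from zero, with no rank or smoothness condition on the link. For every fixed radius $r$ we give a necessary and sufficient condition for consistent estimation. With $\Theta(n)$ labels it is $\Delta\gg n^{1/(2r-1)}$. When $\Delta$ and $m$ are powers of $n$, the smallest sufficient radius is the average of the diameter and the distance to the labeled nodes, rounded up. When $\Delta=n^{o(1)}$ diverges, however slowly, it is $(1+o(1))\log(n/\sqrt m)/\log\Delta$. The upper bounds are attained by model-agnostic polynomial-time algorithms. The lower bounds hold for Stochastic Blockmodels with known parameters.

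## 1 Introduction

Consider a platform that knows the interests of some of its users and wants to guess those of one more. It can look up her friends, then their friends, and so on, and each hop multiplies the cost by the degree. How many hops are enough? The same question arises when one picks the depth of a graph neural network or the number of waves in a snowball sample.

We study it in the setting of Mao, Chakrabarti and Sarkar [1]. Latent variables generate a network on $n$ nodes with degree of order $\Delta$, and they also generate the node covariates. We observe $m$ covariates and want a consistent prediction for another node. The method CN-VEC of [1] uses two-hop statistics, needs no knowledge of the link function, and is analyzed for $\Delta\gg n^{1/3}$ up to logarithms. Their method SVD-RBF tolerates polylogarithmic degree, but uses the whole network and assumes low rank. This leaves open what locality costs, and whether not knowing the model adds to that cost.

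One might expect that it is enough to reach many labeled nodes. We show that it is not. A covariate can be determined by the way a node links to others and yet be invisible in any tree-shaped neighborhood. The neighborhood must contain enough *cycles* to locate the labeled nodes relative to the target. Counting these cycles gives the following answers.

- With $\Theta(n)$ labels, $r$ hops suffice for all models if and only if $\Delta/n^{1/(2r-1)}\to\infty$. For two hops the threshold is $n^{1/3}$, with no logarithmic factor.
- With $\Delta\asymp n^\alpha$ and $m\asymp n^\beta$, the smallest sufficient radius is $\lceil(\ell_0+D)/2\rceil$. Here $D$ is the diameter, and $\ell_0$ is the first radius that contains a growing number of labels.
- For any diverging degree $\Delta=n^{o(1)}$ and any $m\to\infty$, the critical radius is, to first order, the solution of $\Delta^r=n/\sqrt m$.

The first two statements follow from one necessary and sufficient condition that covers every sequence $(\Delta,m)$.

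Our main contribution is this characterization. The algorithms know nothing about the link. The lower bounds apply to estimators that know the entire model and have unlimited computing power. So over this class of models, being model-agnostic costs no additional hops at fixed radius, and none to first order at growing radius.

Section 2 reviews related work. Section 3 presents the model, the algorithms and the lower bounds. Section 4 works out examples, and Section 5 concludes. Complete proofs are in the supplementary material.

## 2 Related work

We discuss similarity measures, node regression, limits of local algorithms, and the tools we borrow.

**Node similarity measures:** Common neighbor counts concentrate above degree $\sqrt n$ [2], and CN-VEC [1] reaches $n^{1/3}$ by comparing whole vectors of counts. The underlying two-hop distance also appears in [3, 4, 5]. Comparing deeper neighborhoods goes back to Abbe and Sandon [6]. The closest algorithm to ours in sparse graphs is that of Borgs, Chayes, Shah and Yu [7] for matrix estimation. It assumes finite rank, and at polylogarithmic degree it assumes known eigenvalues. These methods explore a neighborhood of every node being compared. We explore only that of the target.

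**Node regression:** Tang, Sussman and Priebe [8] prove universal consistency of classifiers built on a global spectral embedding. Gjorgjevski et al. [9] analyze one-hop averaging, and plug-in distance estimates, for links that depend on latent distance. Neither determines the radius needed for general links.

**Limits of local algorithms:** Kanade, Mossel and Schramm [10], Cai, Liang and Rakhlin [11], and Baranwal [12] study local inference in blockmodels with side information by reducing to trees. Our thresholds lie where the neighborhood already has many cycles. Loukas [13] proves depth lower bounds for graph neural networks on worst-case graphs. The principle that an exploration learns nothing until it closes a cycle underlies the $\sqrt n$ query lower bounds of [14, 15]. Hiding a parity through local flips is in the spirit of Cai, Fürer and Immerman [16].

**Other related problems:** We use self-avoiding path counts as in Massoulié [17]. We denoise in cut norm as in Borgs et al. [18], who estimate graphons from the whole graph at any diverging degree. Grothendieck's inequality makes this step efficient, as in [19, 20]. Our lower bounds reveal an Erdős–Rényi graph that contains the network, a device akin to information percolation [21].

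## 3 Proposed Work

We are given a network on $[n]$ with adjacency matrix $\mathbf A$, the covariates of a fixed set $S$ of $m$ nodes, and a target node $o\notin S$.

**Model.** The latent vectors $\mathbf z_j\in\mathbb R^d$ are i.i.d. with law $\mu$. Given these, edges are independent, and
$$\mathrm P(\mathbf A_{ij}=1\mid \mathbf z_1,\dots,\mathbf z_n)=\rho f(\mathbf z_i,\mathbf z_j),\qquad X_j=g(\mathbf z_j)+\epsilon_j .$$
The link $f$ is symmetric and measurable, and $|g|\le1$. The noise is i.i.d., independent of everything else, with mean zero and variance $\sigma^2$. Vector covariates can be handled one coordinate at a time. The model is fixed, while $\rho\in(0,1]$ and $m$ depend on $n$. We write $\Delta=n\rho$.

Let $T$ be the integral operator with kernel $f$ on $L^2(\mu)$. Let $f^{(t)}$ be the kernel of $T^t$, and put $f_{\mathbf z}=f(\mathbf z,\cdot)$. The two-hop distance is
$$\delta(\mathbf z,\mathbf z')=\|T(f_{\mathbf z}-f_{\mathbf z'})\|_{L^2(\mu)}.$$

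**Assumption 3.1.** $f_{\min}\le f\le1$ for some unknown constant $f_{\min}>0$.

**Assumption 3.2.** $g$ is continuous with respect to $\delta$.

**Remark 3.1.** The population form of the two assumptions in [1] makes $g$ Lipschitz in $\delta$, so Assumption 3.2 is weaker. Assumption 3.1 is not made in [1], but some condition of this kind is needed here. Suppose half the nodes are of an isolated type, and $g$ is $+1$ on one half and $-1$ on the other. An isolated target cannot tell which sign is its own at any radius.

**Definition 3.1.** The *$r$-hop view* consists of the adjacency lists of all nodes within distance $r-1$ of $o$. An *$r$-hop estimator* $\hat X$ is a possibly randomized function of this view, of $(X_j)_{j\in S}$, and of $n$ and $\rho$. It is *consistent* if $\hat X-g(\mathbf z_o)\to0$ in probability.

- A radius *suffices* if a single $r$-hop estimator is consistent for all models satisfying Assumptions 3.1 and 3.2.
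- A radius *fails* if, for some Stochastic Blockmodel satisfying these assumptions, no $r$-hop estimator is consistent, even one designed for that model.

The view determines row $o$ of $\mathbf A^r$. It also determines the output at $o$ of any $r$-round message passing network whose inputs are the labels and node identifiers, and whose weights are fixed or trained on independent data.

### 3.1 Model-Agnostic Algorithm

Fix $r$ and define
$$\pi_t=\min\{1,\Delta^t/n\},\qquad \Lambda_k=\max_{1\le \ell\le r}\; m\,\pi_\ell\,\pi_{2r-\ell}^{\,k}.$$
About $m\pi_\ell$ labeled nodes lie within distance $\ell$ of $o$. Such a node has a second route to $o$, of length $2r-\ell$, with probability about $\pi_{2r-\ell}$. So $\Lambda_k$ measures how many labeled nodes lie on $k$ cycles of length $2r$ through $o$.

**Theorem 3.1.** Fix $r\ge1$. Suppose that

1. $\Delta^{2r-1}/n\to\infty$, and
2. $\Lambda_k\to\infty$ for every fixed $k\ge1$.

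Then radius $r$ suffices, and Algorithm 1 is consistent. If either condition does not hold, radius $r$ fails.

We build the algorithm in three steps. The unlabeled nodes other than $o$ are cut, by index, into *groups* of $N$ nodes. A group is *fresh* if it has not been used yet.

**Path counts:** For a group $V$ and distinct nodes $x,y\notin V$, let
$$Q_t^V(x,y)=\frac{\#\{\text{paths of length } t \text{ from } x \text{ to } y \text{ with all interior nodes in } V\}}{(N)_{t-1}\,\rho^t}.$$
Paths are self-avoiding, and $(N)_j=N(N-1)\cdots(N-j+1)$. This statistic is unbiased for $f^{(t)}(\mathbf z_x,\mathbf z_y)$. Near the threshold almost all of these counts are zero, so they must be aggregated.

**Probes:** Let $I$ be the set of neighbors of $o$ in a fresh group. Equip $\mathbb R^I$ with $\langle x,y\rangle=|I|^{-1}\sum_u x_uy_u$. For an $I\times J$ matrix $\mathbf M$, define
$$\|\mathbf M\|_G=\frac1{|I||J|}\max\sum_{u,v}\mathbf M_{uv}\,\mathbf x_u^T\mathbf y_v,$$
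where the maximum is over unit vectors $\mathbf x_u,\mathbf y_v$. A *probe of order $t$* takes three fresh groups $V,V',V''$ and does the following.

1. Let $J$ be the set of neighbors of $o$ in $V$, and form $\mathbf Q=(Q^{V'}_{2r-2}(u,v))_{u\in I,v\in J}$.
2. Find $\hat{\mathbf K}\in[0,1]^{I\times J}$ that minimizes $\|\mathbf Q-\hat{\mathbf K}\|_G$ to within $1/n$. This is a semidefinite program.
3. Map a node $j$ to the vector $\Phi_j=|J|^{-1}\hat{\mathbf K}\,\big(Q_t^{V''}(j,v)\big)_{v\in J}\in\mathbb R^I$.

Like the common neighbor vector of [1], $\Phi_j$ describes $j$ by its connections to many reference nodes. Multiplying by the bounded matrix $\hat{\mathbf K}$ makes its variance depend only on the total number of connections.

**A polynomial kernel:** A typical labeled node may have no connection to $J$, so its distance to $o$ cannot be estimated accurately. A polynomial in that distance can still be estimated with negligible bias.

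The routine $\mathrm{Smooth}(R,\ell,(Y_j),\mathbf c)$ takes a node set $R$, a depth $\ell$, responses $Y_j$ and a center $\mathbf c\in[0,1]^I$. It uses a fresh group $V$ and $2k$ fresh probes $\Phi^1,\dots,\Phi^{2k}$ of order $2r-\ell-1$. It returns
$$\frac{\sum_{j\in R}W_jY_j}{\sum_{j\in R}W_j},\qquad W_j=Q_\ell^V(o,j)\prod_{a=1}^k\Big(1-\tfrac12\big\langle\Phi_j^{2a-1}-\mathbf c,\ \Phi_j^{2a}-\mathbf c\big\rangle\Big).\tag{1}$$

---

**Algorithm 1** CYCLE-REG: fixed radius $r$

**Input:** the $r$-hop view, $(X_j)_{j\in S}$, $\rho$. **Output:** $\hat X$, set to zero if any step is undefined.

1. Keep at most $\lfloor n/2\rfloor$ labels. Let $k\le\log\log n$ be the largest integer with $\Delta^{2r-1}/n\ge e^{k^2}$ and $\Lambda_{2k}\ge e^{k^2}$. Let $\ell_*$ attain the maximum in $\Lambda_{2k}$. Set $N=\lfloor n/(50k)\rfloor$ and form $I$.
2. $\mathbf c_1\leftarrow\Phi_o$ for a fresh probe of order $2r-2$, clipped to $[0,1]^I$.
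3. Take a fresh group $R$ and a fresh probe $\Phi$ of order $2r-\ell_*-1$. Set $\mathbf c_2\leftarrow\mathrm{Smooth}(R,1,(\Phi_j),\mathbf c_1)$, clipped to $[0,1]^I$.
4. $\hat X\leftarrow\mathrm{Smooth}(S,\ell_*,(X_j),\mathbf c_2)$.

---

*Proof Sketch of sufficiency.* Condition 1 makes $\hat{\mathbf K}$ accurate in cut norm, and makes $\mathbf c_1$ an accurate description of $o$. A labeled node at depth $\ell_*$ can only be probed at order $2r-\ell_*-1$. At that order the target's own probe may be too noisy, so Step 3 estimates it from similar neighbors. Condition 2 controls the variance in Step 4. A compactness argument shows that the mean of a probe determines the latent vector up to $\delta$-distance zero. Details are in Section A. □

**Remark 3.2.** CN-VEC opens the two-hop neighborhood of every labeled node, so it is not a two-hop estimator in the sense of Definition 3.1. We claim no lower bound for such pairwise scores. With $\Theta(n)$ labels, Theorem 3.1 shows that the target's own neighborhood already reaches $n^{1/3}$, and that nothing computed from it does better.

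### 3.2 Algorithm for Sparser Networks

When $\Delta=n^{o(1)}$ the radius must grow, and this creates a new difficulty. Counts of paths of length $t$ scale the $a$-th eigenfunction of $T$ by $\lambda_a^t$. All directions except the leading one become exponentially faint, and the eigenvalues are unknown. We recover these directions from the singular vectors of a small matrix of counts, and weight them by the $t$-th roots of the singular values.

For a group $V$, a node $x\notin V$ and $v\in V$, count the paths of length $s$ from $x$ to $v$ whose other nodes all lie in $V$. Let $b_x^V(v)$ be this count divided by $(N)_s\rho^s$.

---

**Algorithm 2** PATH-SVD: growing radius

**Input:** the view, $(X_j)_{j\in S}$, $\rho$, $\varepsilon\in(0,1)$. **Output:** $\hat X$, set to zero if any step is undefined.

1. Keep at most $\lfloor n/2\rfloor$ labels. Take four groups $V_0,\dots,V_3$ of size $N=\lfloor n/10\rfloor$. Set
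$$\ell=\Big\lceil\tfrac{(1+\varepsilon)\log(n/m)}{\log\Delta}\Big\rceil+1,\quad s=\Big\lceil\tfrac{(1+\varepsilon)\log n}{2\log\Delta}\Big\rceil,\quad t=2s+1,\quad k=\big\lfloor\sqrt{\min(s,\Delta,m)}\big\rfloor .$$
2. Let $R$ be the first $k$ labeled nodes, by index, that are joined to $o$ by a path of length at most $\ell$ with interior in $V_0$. Let $J$ be the first $k$ neighbors of $o$ in $V_3$.
3. For $x\in R\cup\{o\}$ and $y\in J$, set $\mathbf Q_{xy}=\rho^{-1}\sum_{u\in V_1,v\in V_2}b_x^{V_1}(u)\,\mathbf A_{uv}\,b_y^{V_2}(v)$.
4. Compute the singular values $\tau_a$ and the left singular vectors $\mathbf U_a$ of $\mathbf Q/k$.
5. $\mathrm{dist}(j)\leftarrow\max_a\ \tau_a^{1/t}\min\{1,\sqrt k\,|\mathbf U_a(j)-\mathbf U_a(o)|\}$ for $j\in R$.
6. Average $X_j$ over the $\lceil\sqrt k\rceil$ nodes of $R$ with the smallest $\mathrm{dist}(j)$.

---

**Theorem 3.2.** Suppose $m\to\infty$, $\Delta\to\infty$ and $\Delta=n^{o(1)}$. Put
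$$r_*=\frac{\log(n/\sqrt m)}{\log\Delta},$$
and fix $\varepsilon\in(0,1)$. Algorithm 2 has radius at most $(1+\varepsilon)r_*+4$ for large $n$, and is consistent for every model satisfying Assumptions 3.1 and 3.2.

Conversely, there is a Stochastic Blockmodel satisfying both assumptions, with $g=\pm1$, for which every estimator of radius at most $(1-\varepsilon)r_*$ has
$$\mathrm P(|\hat X-g(\mathbf z_o)|\ge1)\ge\tfrac12-o(1).$$

*Proof Sketch of consistency.* Suppose $|\lambda_q|>|\lambda_{q+1}|$. Then $\mathbf Q$ is a rank-$q$ signal plus a remainder that is exponentially small in $t$ relative to the weakest part of the signal. Its top $q$ singular vectors therefore approximately span the first $q$ eigenfunctions. The other singular vectors receive weight at most $|\lambda_{q+1}|+o(1)$. Details are in Section B. □

**Complexity:** For fixed $r$, Algorithm 1 counts paths of bounded length and solves $O(k)$ semidefinite programs. Algorithm 2 enumerates an expected $O(k\Delta^s)$ paths, and $\Delta^s\le n$ for large $n$. Both run in polynomial expected time.

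### 3.3 Lower Bounds

The negative halves of both theorems come from two blockmodels with Gaussian noise of variance $\sigma^2>0$.

**The parity model:** Here $\mathbf z$ is uniform on $\{\pm1\}^{k+1}$, and
$$f(\mathbf z,\mathbf z')=\frac12+\frac1{2(k+1)}\sum_{a}1(z_a=z_a'),\qquad g(\mathbf z)=\prod_a z_a .$$
The covariate of a labeled node helps only if all $k+1$ coordinates of that node are tied to the rest of the view. This requires $k$ extra edges at its subtree, which leads to $\Lambda_k$.

**The six-block model:** Here $\mathbf z=(\zeta,u)$ has independent coordinates. The sign $\zeta$ is uniform, and $u=-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. For $0<\eta\le\frac14$,
$$f(\mathbf z,\mathbf z')=\frac12+\frac14\,1(\zeta=\zeta')+\eta\,\frac{1+uu'}2,\qquad g(\mathbf z)=\zeta\,(1-2|u|).$$
For a target with $u=0$, the labels are useless unless the view has cycles that avoid the target. Such cycles first appear at $\Delta^{2r-1}\asymp n$.

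In both models $f$ is a constant plus a nondegenerate bilinear form in centered, uncorrelated coordinates. Distinct blocks are therefore at positive $\delta$-distance, and Assumption 3.2 holds. Both are random dot product graphs of constant rank, so a low-rank assumption does not remove the barrier. The proofs are in Section C.

## 4 Examples

This paper reports no experiments. We instead evaluate Theorem 3.1 in the usual regimes.

**Corollary 4.1.**

(a) If $m=\Theta(n)$, then radius $r$ suffices if and only if $\Delta/n^{1/(2r-1)}\to\infty$.

(b) Let $\Delta\asymp n^\alpha$ and $m\asymp n^\beta$, with $0<\alpha<1$, $1/\alpha\notin\mathbb Z$ and $0<\beta\le1$. Put $D=\lceil1/\alpha\rceil$ and $\ell_0=\lfloor(1-\beta)/\alpha\rfloor+1$. Then radius $r$ suffices if and only if
$$2r\ge\ell_0+D .$$

*Proof.* (a) Under condition 1, the term $\ell=1$ gives $\Lambda_k\ge m\rho\to\infty$.

(b) Note that $\ell_0\le D$. If $2r\ge\ell_0+D$, then $\ell_0\le r$, $m\pi_{\ell_0}\to\infty$, and $\pi_{2r-\ell_0}=1$ for large $n$. Also $(2r-1)\alpha>1$, so both conditions hold.

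If $2r<\ell_0+D$, every $\ell$ has $\ell<\ell_0$ or $2r-\ell<D$. In the first case $m\pi_\ell$ is bounded. In the second, $\pi_{2r-\ell}$ is polynomially small. So $\Lambda_k$ is bounded for large $k$. □

The network lies between two Erdős–Rényi graphs of comparable density, so $D$ is its diameter with high probability [22]. Table 1 lists the resulting thresholds.

*Table 1: Critical degree exponent $\min_{1\le\ell\le r}\max\{(1-\beta)/\ell,\ 1/(2r-\ell)\}$.*

| Labels | $r=2$ | $r=3$ | $r=4$ |
|---|---|---|---|
| $m\asymp n$ | 1/3 | 1/5 | 1/7 |
| $m\asymp n^{3/4}$ | 1/3 | 1/4 | 1/6 |
| $m\asymp n^{1/2}$ | 1/2 | 1/4 | 1/5 |
| $m\asymp n^{1/4}$ | 1/2 | 1/3 | 1/4 |

Theorem 3.1 also decides the boundary cases, and they are not all alike. With $m\asymp n$, two hops fail at $\Delta=Cn^{1/3}$ for every constant $C$. With $m\asymp n^{1/4}$, two hops suffice at $\Delta=\sqrt n/\log n$, slightly below the critical power.

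## 5 Conclusion

We determined the radius needed for consistent covariate estimation. The answer is exact for fixed radius and exact to first order for growing radius. It is the same whether or not the model is known. In terms of volume, the neighborhood must contain roughly $n/\sqrt m$ nodes.

Our algorithms are designed for the asymptotic statements, and we have not studied their finite-sample accuracy. Convergence rates near the threshold remain open. So do the second-order term in Theorem 3.2 and the right statement for links that may vanish.

# Supplementary Material

Section A proves consistency of Algorithm 1, and Section B that of Algorithm 2. Section C proves the lower bounds.

In Sections A and B we fix $\mathbf z_o$ in a set $\mathcal Z_0$ of full measure and prove convergence in conditional probability. Dominated convergence then gives consistency. The set $\mathcal Z_0$ consists of the points $\mathbf z$ such that
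$$f_{\mathbf z}\in\mathcal H:=(\ker T)^\perp,\qquad \mu\{\mathbf z':\|f_{\mathbf z'}-f_{\mathbf z}\|_2<\eta\}>0\ \text{ for all }\eta>0.\tag{2}$$
The first property holds almost everywhere because $\langle f_{\mathbf z},h\rangle=Th(\mathbf z)=0$ a.e. for each $h$ in a countable dense subset of $\ker T$. The second holds almost everywhere because a probability measure on a separable metric space is carried by its support.

Let $\nu$ be the law of the latent vector of a neighbor of $o$. Its density with respect to $\mu$ is $\omega=f_{\mathbf z_o}/\int f_{\mathbf z_o}d\mu$, which lies in $[f_{\min},1/f_{\min}]$.

## A Consistency of CYCLE-REG (Theorem 3.1, sufficiency)

Condition 1 forces $r\ge2$, and the two conditions force $k\to\infty$. Discarding labels changes $\Lambda_k$ by a bounded factor. The algorithm uses $12k+10$ groups, which are available for large $n$.

Every edge on a closed walk of length at most $2r$ through $o$ has an endpoint within distance $r-1$ of $o$. Hence
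$$\text{every closed walk of length at most } 2r \text{ through } o \text{ lies in the view.}\tag{3}$$
In (1), probes are needed only for nodes with $Q_\ell^V(o,j)>0$. Every path that must be counted is therefore part of such a walk. So Algorithm 1 is an $r$-hop estimator.

We write $\lesssim$ for inequality up to a factor $k^C$, where $C$ depends on $r$ and the model. Since $\Lambda_{2k}\ge1$, we have $\pi_{2r-\ell_*}\ge n^{-1/(2k)}$. Also $\Delta\ge n^{1/(2r-1)}$ and $e^{k^2}=n^{o(1)}$. So for large $n$,
$$\min\big\{\Delta^{2r-1}/n,\ \ \Lambda_{2k},\ \ \Delta\pi_{2r-\ell_*}\big\}\ge e^{k^2}.\tag{4}$$

We condition on the set $I$ and on the sets $J$ of all probes. By Chernoff's bound we may assume that their sizes lie in $[f_{\min}N\rho/2,\,2N\rho]$. The latent vectors in these sets are then i.i.d. with law $\nu$.

### A.1 Accuracy of a probe

**Lemma A.1.** Let $U,U',V$ be disjoint, with $V$ a fresh group, and let $t\le2r$. Condition on the latent vectors of $U\cup U'$. For $x,x'\in U$ and $y,y'\in U'$, we have $\mathrm E\,Q_t^V(x,y)=f^{(t)}(\mathbf z_x,\mathbf z_y)$ and
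$$\big|\mathrm{Cov}\big(Q^V_t(x,y),Q^V_t(x',y')\big)\big|\lesssim\frac1\Delta+1\{(x,y)=(x',y')\}\,\frac n{\Delta^t}.$$

*Proof.* The mean follows by integrating over the interior latent vectors. For the covariance, expand over pairs of potential paths.

Identical paths occur only if $(x,y)=(x',y')$. They contribute at most $1/((N)_{t-1}\rho^t)\lesssim n/\Delta^t$.

Now take two different paths with $p$ common interior nodes. Their common edges form proper subpaths of the first path, and each subpath contains at most one endpoint. So there are at most $p$ common edges. If $p=0$, the two path indicators are independent. If $p\ge1$, their covariance is at most $\rho^{2t-p}$ in absolute value, and there are $O(N^{2t-2-p})$ such pairs. After normalization they contribute $O((N\rho)^{-p})\lesssim1/\Delta$. □

Define $\psi_t(\mathbf z)\in[0,1]^I$ by
$$\psi_t(\mathbf z)(u)=\int f^{(2r-2)}(\mathbf z_u,\mathbf y)\,f^{(t)}(\mathbf z,\mathbf y)\,d\nu(\mathbf y).$$
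For a probe of order $t$, put $\bar\Phi(\mathbf z)=|J|^{-1}\hat{\mathbf K}\,(f^{(t)}(\mathbf z,\mathbf z_v))_{v\in J}\in[0,1]^I$.

**Lemma A.2.** Consider a probe of order $t$ used in Algorithm 1.

(a) Condition on $\hat{\mathbf K}$ and on the latent vectors of $I$, $J$ and the probed nodes. Then $\mathrm E\,\Phi_j=\bar\Phi(\mathbf z_j)$, and for each $u\in I$,
$$|\mathrm{Cov}(\Phi_j(u),\Phi_{j'}(u))|\lesssim \frac1\Delta+1\{j=j'\}\frac{n}{\Delta^{t+1}} .$$

(b) For every $\mathbf z$, $\ \mathrm E\|\bar\Phi(\mathbf z)-\psi_t(\mathbf z)\|^2\lesssim e^{-k^2/2}$.

*Proof.* The counts $Q_t^{V''}$ use no edge or interior node that is used by $\hat{\mathbf K}$. So (a) follows by averaging Lemma A.1 over $J\times J$, since $0\le\hat{\mathbf K}_{uv}\le1$.

For (b), let $\mathbf K_{uv}=f^{(2r-2)}(\mathbf z_u,\mathbf z_v)$. Let $\|\mathbf M\|_\square=\max\mathbf x^T\mathbf M\mathbf y/(|I||J|)$, with the maximum over sign vectors. Grothendieck's inequality gives $\|\mathbf M\|_\square\le\|\mathbf M\|_G\le2\|\mathbf M\|_\square$ [19]. Since $\mathbf K$ is feasible,
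$$\|\hat{\mathbf K}-\mathbf K\|_\square\le3\|\mathbf Q-\mathbf K\|_\square+1/n .$$

Split off the first edge of each path:
$$\mathbf Q_{uv}=\frac1{N\rho}\sum_{w\in V'}\mathbf A_{uw}\mathbf B_{wv},\qquad\mathbf B_{wv}=Q_{2r-3}^{V'\setminus\{w\}}(w,v).$$
Here $\mathbf B$ is normalized with $N-1$ in place of $N$. Let $\bar{\mathbf Q}$ be the conditional mean of $\mathbf Q$ given $\mathbf B$ and the latent vectors of $I\cup J\cup V'$.

Given $\mathbf z_u$ and $\mathbf z_v$, the variance of $\bar{\mathbf Q}_{uv}$ equals $\mathrm{Cov}(\mathbf Q_{uv},\mathbf Q_{u'v})$ for an auxiliary node $u'$ with $\mathbf z_{u'}=\mathbf z_u$. By Lemma A.1 this is $\lesssim1/\Delta$. Hence $\mathrm E\|\bar{\mathbf Q}-\mathbf K\|_\square\lesssim\Delta^{-1/2}$.

Next put $B_w=|J|^{-1}\sum_v\mathbf B_{wv}$. Lemma A.1 gives $\mathrm EB_w^2\lesssim1+n/\Delta^{2r-2}$. For sign vectors $\mathbf x,\mathbf y$, the quantity $\mathbf x^T(\mathbf Q-\bar{\mathbf Q})\mathbf y/(|I||J|)$ is a linear form in the centered variables $\mathbf A_{uw}$, which are conditionally independent. Its coefficients are at most $B_w/(|I|N\rho)$ in absolute value. Symmetrization and the maximal inequality for $2^{|I|+|J|}$ Rademacher sums give
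$$\mathrm E\|\mathbf Q-\bar{\mathbf Q}\|_\square\le\frac{C}{|I|N\rho}\Big((|I|+|J|)\ \mathrm E\sum_{u,w}\mathbf A_{uw}B_w^2\Big)^{1/2}\lesssim\Big(\frac1\Delta+\frac n{\Delta^{2r-1}}\Big)^{1/2}.$$
By (4), $\mathrm E\|\hat{\mathbf K}-\mathbf K\|_\square\lesssim e^{-k^2/2}$.

For $\mathbf h\in[0,1]^J$, the vector $|J|^{-1}(\hat{\mathbf K}-\mathbf K)\mathbf h$ has entries in $[-1,1]$. Its mean absolute entry is at most $\|\hat{\mathbf K}-\mathbf K\|_\square$, so its squared norm obeys the same bound. Finally, with $\mathbf K$ in place of $\hat{\mathbf K}$, each coordinate of $\bar\Phi(\mathbf z)$ is an average of $|J|$ conditionally i.i.d. variables in $[0,1]$. Their mean is the corresponding coordinate of $\psi_t(\mathbf z)$, so this step adds a mean squared error of at most $1/|J|$. □

### A.2 Probes identify the target

Let $G_t=T^{2r-2}\,\omega\,T^{t-1}$, where $\omega$ acts by multiplication. Define
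$$d_t(\mathbf z)=\|G_t(f_{\mathbf z}-f_{\mathbf z_o})\|_{L^2(\nu)}.$$

**Lemma A.3.** For each $t\ge1$:

(a) Along any sequence in $\mathcal Z_0$, $d_t(\mathbf z)\to0$ if and only if $\delta(\mathbf z,\mathbf z_o)\to0$.

(b) $\mu\{d_t<\eta\}>0$ for every $\eta>0$.

(c) $\sup_{\mathbf z}\big|\,\|\psi_t(\mathbf z)-\psi_t(\mathbf z_o)\|-d_t(\mathbf z)\big|=o_P(1)$.

*Proof.* (a) The operator $T$ is compact and self-adjoint, and maps $\mathcal H$ injectively into itself. Suppose $h\in\mathcal H$ and $G_th=0$. Then $\omega T^{t-1}h\in\ker T$, so it is orthogonal to $T^{t-1}h$. This means $\int\omega\,(T^{t-1}h)^2d\mu=0$, and hence $h=0$.

So $G_t$ and $T$ are both compact and injective on $\mathcal H$. For such an operator, the image of a bounded sequence in $\mathcal H$ tends to zero exactly when the sequence tends weakly to zero. The norms of $L^2(\nu)$ and $L^2(\mu)$ are equivalent, which proves (a).

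(b) This follows from (2), since $G_t$ is bounded.

(c) Let $\xi=f^{(t)}(\mathbf z,\cdot)-f^{(t)}(\mathbf z_o,\cdot)$, so that $|\xi|\le1$. Then $\|\psi_t(\mathbf z)-\psi_t(\mathbf z_o)\|^2$ is the quadratic form at $\xi$, in $L^2(\nu)$, of the kernel
$$\hat\Sigma(\mathbf y,\mathbf y')=|I|^{-1}\sum_{u\in I}f^{(2r-2)}(\mathbf z_u,\mathbf y)f^{(2r-2)}(\mathbf z_u,\mathbf y').$$
The corresponding form of $\mathrm E\hat\Sigma$ is $d_t(\mathbf z)^2$. For all $\mathbf z$, the two differ by at most $\|\hat\Sigma-\mathrm E\hat\Sigma\|_{L^2(\nu\otimes\nu)}=O_P(|I|^{-1/2})$. □

### A.3 The two smoothing steps

Put $t_*=2r-\ell_*-1$. Let $y=\psi_{t_*}$ in Step 3 and $y=g$ in Step 4.

**Lemma A.4.** Consider either call to Smooth, and let $t=2r-\ell-1$. If $\|\mathbf c-\psi_t(\mathbf z_o)\|=o_P(1)$, then the output is $y(\mathbf z_o)+o_P(1)$.

*Proof.* Let $\mathcal F$ be generated by $\mathbf c$, the latent vectors of $I$, and, for each probe in this step, the matrix $\hat{\mathbf K}$ and the latent vectors of $J$. The latent vectors of $R$ are i.i.d. with law $\mu$ and independent of $\mathcal F$.

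Given $\mathcal F$ and these vectors, the families $(Q_\ell^V(o,j))_j$, $(\Phi^1_j)_j,\dots,(\Phi_j^{2k})_j$ and $(Y_j)_j$ are mutually independent. This is because they use disjoint sets of edges and of interior nodes.

*Variance.* Fix a coordinate of $Y_j$, and expand the product and the inner products in (1). This writes $W_jY_j$ as a linear combination of products, with total absolute coefficient $(3/2)^k$. Each product has at most $2k+2$ scalar factors, at most one from each family.

Every factor has conditional mean in $[-1,1]$. By Lemmas A.1 and A.2(a), its conditional covariance between distinct nodes $j,j'$ is at most some $\kappa\lesssim1/\Delta$ in absolute value. So the covariance of a product between distinct nodes is at most $(1+\kappa)^{2k+2}-1\lesssim1/\Delta$.

The second moment of $Q_\ell^V(o,j)$ is $\lesssim1/\pi_\ell$, and that of a probe factor is $\lesssim1/\pi_{2r-\ell}$. The second moment of the response is $\lesssim M$, where $M=1/\pi_{2r-\ell_*}$ in Step 3 and $M=1$ in Step 4. Sampling the latent vectors of $R$ adds at most $1/|R|$ to the variance of an averaged product. The triangle inequality in $L^2$ now gives, for each coordinate,
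$$\mathrm{Var}\Big(\frac1{|R|}\sum_{j}W_jY_j\ \Big|\ \mathcal F\Big)\le k^{O(k)}\Big(\frac1\Delta+\frac M{|R|\,\pi_\ell\,\pi_{2r-\ell}^{2k}}\Big).$$
In Step 3 we have $\pi_{2r-1}=1$, so the last fraction is $\lesssim1/(\Delta\pi_{2r-\ell_*})$. In Step 4 it is $1/\Lambda_{2k}$. By (4), the variance is at most $k^{O(k)}e^{-k^2}$. The same bound holds with $Y_j$ replaced by $1$.

*Mean.* Define
$$h(\mathbf z)=\big(1-\tfrac12\|\psi_t(\mathbf z)-\mathbf c\|^2\big)^k\in[2^{-k},1].$$
Given $\mathcal F$ and $\mathbf z_j=\mathbf z$, the mean of $W_j$ is
$$f^{(\ell)}(\mathbf z_o,\mathbf z)\prod_{a=1}^k\Big(1-\tfrac12\langle\bar\Phi^{2a-1}(\mathbf z)-\mathbf c,\ \bar\Phi^{2a}(\mathbf z)-\mathbf c\rangle\Big).$$
Each factor of the product lies in $[1/2,3/2]$. Replace each $\bar\Phi^a$ by $\psi_t$ in turn. In Step 3, also replace the mean response by $\psi_{t_*}$. By Lemma A.2(b), the expected error, integrated over $\mathbf z$, is at most $k^{O(k)}e^{-k^2/4}=o(2^{-k})$.

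So, up to $o_P(2^{-k})$, the numerator and denominator of (1), divided by $|R|$, equal
$$\int f^{(\ell)}(\mathbf z_o,\cdot)\,h\,y\,d\mu\qquad\text{and}\qquad\int f^{(\ell)}(\mathbf z_o,\cdot)\,h\,d\mu .$$
The second integral is at least $f_{\min}^\ell2^{-k}$. The output is therefore $\int y\,d\tilde\mu+o_P(1)$, where $\tilde\mu$ is the probability measure proportional to $f^{(\ell)}(\mathbf z_o,\cdot)\,h\,d\mu$.

*Localization.* Fix $\eta\in(0,1)$. By Lemma A.3(c) and the hypothesis on $\mathbf c$, with probability tending to one, $\|\psi_t(\mathbf z)-\mathbf c\|$ is within $\eta/4$ of $d_t(\mathbf z)$ for all $\mathbf z$. On this event, Lemma A.3(b) gives
$$\tilde\mu\{d_t>\eta\}\le\frac{(1-9\eta^2/32)^k}{f_{\min}^\ell\ \mu\{d_t<\eta/4\}\,(1-\eta^2/8)^k}\to0 .$$

By Lemma A.3(a) and Assumption 3.2, the suprema of $|g-g(\mathbf z_o)|$ and of $d_{t_*}$ over $\mathcal Z_0\cap\{d_t\le\eta\}$ tend to zero with $\eta$. This proves the lemma for $y=g$. Together with Lemma A.3(c), it proves the lemma for $y=\psi_{t_*}$. □

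*Proof of sufficiency in Theorem 3.1.* Lemma A.2 and (4) give $\mathbf c_1=\psi_{2r-2}(\mathbf z_o)+o_P(1)$. Clipping can only reduce the error. Lemma A.4 then gives $\mathbf c_2=\psi_{t_*}(\mathbf z_o)+o_P(1)$. A second application gives $\hat X=g(\mathbf z_o)+o_P(1)$. □

## B Consistency of PATH-SVD (Theorem 3.2, upper bound)

The entry $\mathbf Q_{xy}$ counts paths of length $t$ from $x$ to $y$. Each of them lies on a closed walk through $o$ of length at most
$$\ell+t+1\le2(1+\varepsilon)r_*+6+o(1),$$
where the $o(1)$ accounts for discarded labels. By (3), computing $\mathbf Q$ inside a view of the stated radius gives the same matrix as computing it in the whole network.

We have $k\to\infty$ and $t=o(\log n)$. In particular, $C^t=n^{o(1)}$ for every constant $C>0$.

**Lemma B.1.** With probability tending to one, Step 2 finds $R$ and $J$. Given these sets and the subgraph and latent vectors on $V_0\cup\{o\}$, the latent vectors within each set are i.i.d., with a density in $[f_{\min},1/f_{\min}]$.

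*Proof.* The claim for $J$ is immediate, since $k=o(\Delta)$.

Let $B$ be the ball of radius $\ell-1$ around $o$ in the subgraph on $V_0\cup\{o\}$. Suppose fewer than $N/2$ nodes have been reached and the current level has $x$ nodes. Then the size of the next level dominates a binomial variable with mean at least $2c\min(\Delta x,n)$, where $c>0$ depends only on $f_{\min}$. The Chernoff bounds for successive levels sum to $o(1)$. So $|B|\ge\min\{(c\Delta)^{\ell-1},cn\}$ with high probability. For large $n$, $(c\Delta)^{\ell-1}\ge n/m$.

Given this subgraph and its latent vectors, the labeled nodes attach to $B$ independently. Put $\bar p=1-(1-\rho)^{|B|}$. A node with latent vector $\mathbf z$ attaches with probability
$$1-\prod_{v\in B}(1-\rho f(\mathbf z,\mathbf z_v))\in[f_{\min}\bar p,\ \bar p].$$
This gives the density bounds. The number of attached nodes is binomial with mean $\Omega(\min(m,\Delta))=\Omega(k^2)$. □

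Step 2 does not involve $V_1$ or $V_2$. For a function $h$, write $b_x[h]=\sum_vb^V_x(v)h(\mathbf z_v)$, and put $\kappa=2/(N\rho)$.

**Lemma B.2.** Let $h$ be bounded, $\kappa\le1$ and $8s^3\le N$. Given $\mathbf z_x$, we have $\mathrm E\,b_x[h]=T^sh(\mathbf z_x)$, and
$$\mathrm E\,b_x[h]^2\le\sum_{j=0}^s\kappa^j\,T^j\big[(T^{s-j}h)^2\big](\mathbf z_x)+\frac{Cs^4}N\|h\|_\infty^2,\qquad \mathrm E\sum_vb_x^V(v)^2\le\kappa^s+\frac{Cs^4}N .$$

*Proof.* The mean is immediate. For the second moment, expand over pairs of paths.

There are $(N)_{2s-j}$ pairs that agree for $j$ steps and are otherwise disjoint. Each has expectation $\rho^{2s-j}T^j[(T^{s-j}h)^2](\mathbf z_x)\ge0$. Since $(N)_{2s-j}/(N)_s^2\le(2/N)^j$, these pairs give the displayed sum.

For any other pair, the common subgraph has $c\ge1$ components besides the one containing $x$. If it has $p$ nodes other than $x$, then it has $p-c$ edges. Given the first path, there are at most $(s+1)(2s^3)^c$ overlap patterns: we choose the length of the initial component, and the length, orientation and two positions of each other component. Each pattern has at most $(N)_{s-p}$ completions. So it contributes at most
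$$(2/N)^p\rho^{-(p-c)}\|h\|_\infty^2\le(2/N)^c\|h\|_\infty^2 .$$
Summing over patterns and over $c\ge1$ gives $O(s^4/N)\|h\|_\infty^2$.

For the last bound, two paths with the same endpoint are either identical or have $c\ge1$. □

Order the nonzero eigenvalues of $T$ so that $1\ge|\lambda_1|\ge|\lambda_2|\ge\cdots$, padding with zeros if the rank is finite. Define the corresponding orthonormal eigenfunctions at every point by $\varphi_a=T\varphi_a/\lambda_a$. Then $|\varphi_a|\le1/|\lambda_a|$.

Call $q$ a *gap index* if $|\lambda_q|>|\lambda_{q+1}|$. There are gap indices with $|\lambda_{q+1}|$ arbitrarily small.

**Lemma B.3.** Fix a gap index $q$ and a constant $\theta\in(|\lambda_{q+1}|,|\lambda_q|)$. Put $\chi_a(x)=\lambda_a^{-s}b_x[\varphi_a]$, using $V_1$ for $x\in R\cup\{o\}$ and $V_2$ for $x\in J$. Then for $a\le q$,
$$\mathrm E(\chi_a(x)-\varphi_a(\mathbf z_x))^2=O(1/\Delta),\qquad \mathrm E\Big(\mathbf Q_{xy}-\sum_{a\le q}\lambda_a^t\chi_a(x)\chi_a(y)\Big)^2=O(\theta^{2t}).$$

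*Proof.* By Lemma B.2, $\chi_a(x)$ has conditional mean $\varphi_a(\mathbf z_x)$. Its variance is at most $\sum_{j\ge1}(\kappa/\lambda_a^2)^j+n^{-1+o(1)}=O(1/\Delta)$.

Now condition on everything except the edges between $V_1$ and $V_2$. The variance of $\mathbf Q_{xy}$ is at most $\rho^{-1}\sum_ub_x(u)^2\sum_vb_y(v)^2$. Since $\kappa^s=n^{-(1+\varepsilon)/2+o(1)}$, Lemma B.2 bounds its expectation by $n^{-\varepsilon+o(1)}=o(\theta^{2t})$.

Let $f^>=f-\sum_{a\le q}\lambda_a\varphi_a\otimes\varphi_a$. This kernel is bounded, and each of its sections is orthogonal to $\varphi_1,\dots,\varphi_q$. The conditional mean of $\mathbf Q_{xy}$ is
$$\sum_{a\le q}\lambda_a^t\chi_a(x)\chi_a(y)+b_x[h_y],\qquad h_y(\mathbf z)=b_y[f^>(\mathbf z,\cdot)] .$$

Choose $\theta_0\in(|\lambda_{q+1}|,\theta)$, so that $\kappa\le\theta_0^2$ for large $n$. We have $|T^sh(\mathbf z)|\le\|T^{s-1}h\|_2$. We also have $T^j[\xi]\le\int\xi\,d\mu$ for $j\ge1$ and $\xi\ge0$. So for every bounded $h$ orthogonal to $\varphi_1,\dots,\varphi_q$, Lemma B.2 gives
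$$\mathrm E\,b_x[h]^2\le(s+1)\,\theta_0^{2s-2}\|h\|_2^2+Cs^4\|h\|_\infty^2/N.\tag{5}$$

Applying (5) to the sections of $f^>$ gives $\mathrm E\|h_y\|_2^2=O(s\theta_0^{2s}+s^4/N)$. Also $\mathrm E\|h_y\|_\infty^2=O(\mathrm E\,b_y[1]^2)=O(1)$.

The function $h_y$ is itself orthogonal to $\varphi_1,\dots,\varphi_q$. Given $\mathbf z_x$ and $\mathbf z_y$, it is independent of the variables that define $b_x[\cdot]$. A second application of (5) gives
$$\mathrm E\,b_x[h_y]^2=O(s^2\theta_0^{4s}+s^5/N)=o(\theta^{2t}).\qquad\square$$

*Proof of the upper bound in Theorem 3.2.* Fix $q$ and $\theta$ as in Lemma B.3. Let $\boldsymbol\chi_R$ and $\boldsymbol\chi_J$ be the matrices with entries $\chi_a(x)$, $a\le q$, whose rows are indexed by $R\cup\{o\}$ and by $J$.

Since $k/\Delta\to0$, all of these entries are simultaneously within $o_P(1)$ of $\varphi_a(\mathbf z_x)$. By Lemma B.1 and the law of large numbers, with high probability the eigenvalues of $\boldsymbol\chi_R^T\boldsymbol\chi_R/k$ and $\boldsymbol\chi_J^T\boldsymbol\chi_J/k$ lie in $[f_{\min}/2,\,2/f_{\min}]$.

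By Lemma B.3,
$$\mathbf Q/k=\mathbf M+\mathbf E,\qquad \mathbf M=\boldsymbol\chi_R\,\mathrm{diag}(\lambda_1^t,\dots,\lambda_q^t)\,\boldsymbol\chi_J^T/k,\qquad\|\mathbf E\|=O_P(\theta^t).$$
The matrix $\mathbf M$ has rank $q$, and its nonzero singular values lie between $f_{\min}|\lambda_q|^t/2$ and $2/f_{\min}$. Weyl's inequality gives
$$\tau_1^{1/t}\le1+o_P(1),\qquad\tau_q^{1/t}\ge|\lambda_q|-o_P(1),\qquad\tau_{q+1}^{1/t}\le\theta+o_P(1).$$

Let $\hat{\boldsymbol\Pi}$ project onto the span of $\mathbf U_1,\dots,\mathbf U_q$, and let $\boldsymbol\Pi$ project onto the column space of $\boldsymbol\chi_R$. Wedin's theorem [23] bounds $\|\hat{\boldsymbol\Pi}-\boldsymbol\Pi\|$ by a constant times $\|\mathbf E\|$, divided by the smallest nonzero singular value of $\mathbf M$. This is $O_P((\theta/|\lambda_q|)^t)=o_P(1/k)$, because $k\le t$. Therefore, uniformly over $j\in R$,
$$k\sum_{a\le q}(\mathbf U_a(j)-\mathbf U_a(o))^2=(\chi(j)-\chi(o))^T\big(\boldsymbol\chi_R^T\boldsymbol\chi_R/k\big)^{-1}(\chi(j)-\chi(o))+o_P(1).$$

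Define $e_q(\mathbf z)^2=\sum_{a\le q}(\varphi_a(\mathbf z)-\varphi_a(\mathbf z_o))^2$. The last two displays give constants $c_q,C>0$ such that, uniformly over $j\in R$,
$$c_q\min\{1,e_q(\mathbf z_j)\}-o_P(1)\ \le\ \mathrm{dist}(j)\ \le\ C\,e_q(\mathbf z_j)+\theta+o_P(1).\tag{6}$$

We have $e_q(\mathbf z)\le\|f_{\mathbf z}-f_{\mathbf z_o}\|_2/|\lambda_q|$. By (2) and Lemma B.1, for each $\eta>0$ a positive fraction of $R$ has $e_q<\eta$, with high probability. Both $\eta$ and $\theta$ can be taken arbitrarily small. So the upper bound in (6) shows that the $\lceil\sqrt k\rceil$-th smallest value of $\mathrm{dist}$ is $o_P(1)$.

The lower bound in (6) then shows that $e_q(\mathbf z_j)=o_P(1)$ uniformly over the selected nodes, for every gap index $q$. Moreover,
$$\delta(\mathbf z,\mathbf z_o)^2\le e_q(\mathbf z)^2+\lambda_{q+1}^2 .$$
Hence $\delta(\mathbf z_j,\mathbf z_o)=o_P(1)$ uniformly over the selected nodes, and Assumption 3.2 removes the bias. The selection does not depend on the noise, so the averaged noise has variance at most $\sigma^2/\sqrt k$. □

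## C Lower bounds (Theorems 3.1 and 3.2)

### C.1 The host graph

We generate the network in two stages. First draw an Erdős–Rényi graph $H\sim G(n,\rho)$ and color its edges independently at random. This stage is independent of the latent vectors. Then keep or drop each edge by a rule that depends on its color and on the latent vectors of its endpoints.

Let $E_r$ be the set of edges of $H$ with an endpoint within $H$-distance $r-1$ of $o$. The $r$-hop view is a function of $H$ and of the *statuses*, kept or dropped, of the edges in $E_r$.

Run breadth-first search in $H$ from $o$ to depth $r$, breaking ties by a uniformly random order of the nodes. Let $\mathcal D(v)$ consist of $v$ and its descendants, with $\mathcal D(v)=\{v\}$ for nodes outside the tree.

The search inspects only pairs that contain an undiscovered node. Given the tree, the uninspected pairs are independently edges of $H$ with probability $\rho$. Call an uninspected pair *eligible* if both of its nodes are in the tree and one has depth at most $r-1$. Every non-tree edge of $E_r$ is an eligible pair.

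Put $a=\max\{1,9\log n/\Delta\}$. Call the tree *regular* if, for all $j\ge1$, every node has at most $a(2\Delta)^j$ descendants $j$ levels below it.

**Lemma C.1.** If $\Delta\ge1$, the tree is regular with probability at least $1-1/n$. In a regular tree, for a node $v$ of depth $\ell$, the set $\mathcal D(v)$ has at most $2a(2\Delta)^{j-\ell}$ nodes of depth at most $j$.

*Proof.* Suppose that at most $a(2\Delta)^j$ nodes are at $H$-distance $j$ from a node $v$. The number at distance $j+1$ is dominated by a binomial variable with mean at most $a(2\Delta)^j\Delta$. It exceeds twice this bound with probability at most $e^{-a\Delta/3}\le n^{-3}$. Take a union bound over $v$ and $j$. Descendants $j$ levels below $v$ are at distance exactly $j$ from $v$, so the tree is regular. The last claim is a geometric sum. □

### C.2 The parity model

Give each edge of $H$ color $0$ with probability $1/2$, and otherwise a uniform color in $\{1,\dots,k+1\}$. Keep all edges of color $0$. Keep an edge of color $c\ge1$ if and only if its endpoints agree in coordinate $c$. This generates the parity model.

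Call $v\ne o$ *pinned* if at least $k$ non-tree edges of $E_r$ touch $\mathcal D(v)$. Let $L$ be the number of pinned nodes in $S$. Let $\bar F$ be the standard normal tail function.

**Lemma C.2.** Every $r$-hop estimator satisfies
$$\mathrm P(|\hat X-g(\mathbf z_o)|\ge1)\ge\mathrm E\,\bar F(\sqrt L/\sigma).$$

*Proof.* Condition on the colored graph $H$ and the tree. Suppose $v$ is not pinned. Then at most $k$ edges of $E_r$ leave $\mathcal D(v)$, counting the edge to the parent of $v$. So some color $c(v)\in\{1,\dots,k+1\}$ appears on none of them. Flipping coordinate $c(v)$ at every node of $\mathcal D(v)$ changes no status in $E_r$. It negates $g$ exactly on $\mathcal D(v)$.

We build a transformation of the latent vectors as follows.

1. Flip coordinate $1$ at all $n$ nodes. This changes no status and negates every value of $g$.
2. Visit the unpinned labeled nodes in order of increasing depth, with those outside the tree last. If $g(\mathbf z_v)$ is currently negated, flip coordinate $c(v)$ on $\mathcal D(v)$.

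A flip in the second step affects neither $o$ nor any node visited earlier.

The result is multiplication by a fixed pattern of signs, which does not depend on the latent vectors. It is therefore an involution that preserves their law. It also preserves the view, negates $g(\mathbf z_o)$, and changes the means of at most $L$ observed covariates.

Under a configuration and its image, the observed covariates are Gaussian with means at distance at most $2\sqrt L$. The two error probabilities of any test between these laws sum to at least $2\bar F(\sqrt L/\sigma)$. The events $|\hat X-1|<1$ and $|\hat X+1|<1$ are disjoint, so averaging over configurations proves the claim. □

**Lemma C.3.** If $\Delta\ge1$, then
$$\mathrm E[L\,1(\text{regular})]\le\frac m{n-1}\sum_{\ell=1}^r\min\{n,\,a(2\Delta)^\ell\}\ \min\Big\{1,\ \frac{4a^2(2\Delta)^{2r-\ell}}n\Big\}^k .$$

*Proof.* Fix a regular tree and a node $v$ of depth $\ell$. By Lemma C.1, the number of eligible pairs that touch $\mathcal D(v)$ is at most
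$$2a(2\Delta)^{r-1-\ell}\cdot2a(2\Delta)^r+2a(2\Delta)^{r-\ell}\cdot2a(2\Delta)^{r-1}=8a^2(2\Delta)^{2r-1-\ell}.$$
The probability that at least $k$ of them are edges is at most $(4a^2(2\Delta)^{2r-\ell}/n)^k$.

There are at most $\min\{n,a(2\Delta)^\ell\}$ nodes of depth $\ell$, and nodes outside the tree are never pinned. This bounds the expected number of pinned nodes. The construction is symmetric in the nodes other than $o$, which gives the factor $m/(n-1)$. □

*Proof of the lower bound in Theorem 3.2.* Take $k=\lceil8/\varepsilon\rceil$ and $r\le(1-\varepsilon)r_*$. Since $\Delta\to\infty$ and $n^2/m\ge n$, for large $n$ we have
$$(2\Delta)^{2r}\le(n^2/m)^{1-\varepsilon/2}\le(n^2/m)\,n^{-\varepsilon/2}.$$
So for each $\ell$, the product of $m(2\Delta)^\ell/n$ and $(2\Delta)^{2r-\ell}/n$ is at most $n^{-\varepsilon/2}$. One of the two is therefore at most $n^{-\varepsilon/4}$.

Recall that $a=O(\log n)$. In the first case, the $\ell$-th term of the bound in Lemma C.3 is at most $n^{-\varepsilon/4+o(1)}$. In the second case it is at most $n^{-1+o(1)}$. There are $O(\log n)$ terms, so $L=0$ with probability $1-o(1)$. Lemma C.2 gives the result. □

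### C.3 The six-block model

Color the edges of $H$ as follows.

| Color | Probability | Rule |
|---|---|---|
| 0 | $1/2$ | keep |
| 1 | $1/4$ | keep if and only if $\zeta=\zeta'$ |
| 2 | $\eta$ | keep with probability $(1+uu')/2$ |
| 3 | $1/4-\eta$ | drop |

This generates the six-block model. Let $\mathcal A$ be the event that the color-2 edges of $E_r$ that do not touch $o$ form a forest.

**Lemma C.4.** Every $r$-hop estimator satisfies $\mathrm P(|\hat X-g(\mathbf z_o)|\ge1)\ge\mathrm P(\mathcal A)/4$.

*Proof.* Condition on a colored graph in $\mathcal A$, and on the event $u_o=0$, which has probability $1/2$. Then $g(\mathbf z_o)=\zeta_o$.

Condition further on all the $\zeta_j$ and $|u_j|$. A color-2 edge with an endpoint at which $u=0$ has an independent fair status. This includes every color-2 edge at $o$. The other color-2 edges of $E_r$ form a forest. Their statuses are given by products of independent uniform signs along the edges of this forest, so they too are independent and fair.

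It follows that, given $\boldsymbol\zeta$, the statuses in $E_r$ are independent of $(|u_j|)_{j\ne o}$. So the values $\zeta_j(1-2|u_j|)$, $j\ne o$, are i.i.d. uniform signs, independent of $\boldsymbol\zeta$ and the statuses jointly.

Finally, the law of the statuses is unchanged by $\boldsymbol\zeta\mapsto-\boldsymbol\zeta$. Thus $\zeta_o$ is a uniform sign, independent of the view and the observed covariates jointly. Any estimator errs with conditional probability at least $1/2$. □

**Lemma C.5.** If $r\ge2$, $\Delta\ge9\log n$ and $2^{2r+1}\eta\,\Delta^{2r-1}/n\le1/3$, then $\mathrm P(\mathcal A)\ge1/2-1/n$.

*Proof.* Fix a regular tree; here $a=1$. Contract $\mathcal D(v)$ to a point for each of the at most $2\Delta$ nodes $v$ of depth one. Consider the multigraph on these points formed by the non-tree color-2 edges of $E_r$.

Take a color-2 cycle in $E_r$ that avoids $o$. Its non-tree edges form a nonempty subgraph of this multigraph in which all degrees are even. So the multigraph has a cycle, possibly a loop or a double edge.

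By Lemma C.1, at most $8(2\Delta)^{2r-3}$ eligible pairs join two given subtrees or lie within a given one. The expected number of cycles of length $j$ is therefore at most
$$\big(2\Delta\cdot8(2\Delta)^{2r-3}\cdot\eta\rho\big)^j=\big(2^{2r+1}\eta\,\Delta^{2r-1}/n\big)^j\le3^{-j}.$$
These bounds sum to $1/2$ over $j\ge1$. □

*Proof of necessity in Theorem 3.1.* Suppose first that condition 1 does not hold. Then $\Delta^{2r-1}\le Cn$ along a subsequence, for some constant $C\ge1$. We use the six-block model with $\eta=1/(3C\,2^{2r+1})$.

If $r=1$, every edge of $E_r$ touches $o$, so $\mathcal A$ always holds.

If $r\ge2$, we may increase $\rho$ until $\Delta^{2r-1}=Cn$. Indeed, deleting edges independently turns the denser network into the sparser one, and the view of the sparser network can be computed from the view of the denser one. Lemma C.5 then applies.

In both cases, Lemma C.4 shows that every $r$-hop estimator errs with probability at least $1/8-o(1)$ along the subsequence.

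Now suppose that condition 1 holds, but some $\Lambda_k$ is bounded along a subsequence. We use the parity model with this $k$. Here $a=1$ for large $n$, so Lemma C.3 gives $\mathrm E[L\,1(\text{regular})]\le C_{r,k}\Lambda_k$. By Lemma C.1 and Markov's inequality, $L$ is bounded in probability along the subsequence. By Lemma C.2, the error probability of every $r$-hop estimator stays bounded away from zero. □
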